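# Dimensionality reduction in $\ell_p$: nearly tight bounds for average distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartal, Fandina and Neiman showed that Euclidean data can be embedded in $O(1/\epsilon^2)$ dimensions with *average* distortion $1+\epsilon$, regardless of the number of points. We ask what dimension the same guarantee requires in other norms.

We prove that for $1\le p<\infty$, every finite subset of $L_p$ embeds into $\ell_p^k$ with average distortion $1+\epsilon$, where
$$k=\epsilon^{-\max\{2,p\}}\cdot\mathrm{polylog}(1/\epsilon).$$
The exponent is optimal, even if the target may be an arbitrary normed space. In particular $\ell_1$, which needs polynomially many dimensions in the worst case, needs on average the same dimension as Euclidean space, up to logarithmic factors. We also obtain polynomial bounds for all higher moments, and show that no bound independent of the number of points exists for $\ell_\infty$ or for the Schatten classes $S_p$, $p\ne2$.

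# 1 Introduction

The Johnson-Lindenstrauss (JL) lemma reduces any $n$ Euclidean points to $O(\epsilon^{-2}\log n)$ dimensions with worst case distortion $1+\epsilon$. Other norms behave differently. In $\ell_1$, even constant distortion requires $n^{\Omega(1)}$ dimensions [9], and the lemma is now known to fail in $\ell_p$ for every $p>2$ [12].

Applications, however, usually judge an embedding by its average error. Bartal, Fandina and Neiman [7] analyzed such criteria for Euclidean data and found that the dependence on $n$ disappears. Their proof rests on the Gaussian JL transform. In this paper we determine what becomes of their bound in $\ell_p$, where that transform is unavailable.

**Average distortion measures.** For an embedding $f$ of a metric space $(X,d)$ into a normed space, let
$$expans_f(x,y)=\frac{\|f(x)-f(y)\|}{d(x,y)},\qquad dist_f=\max\{expans_f,\ 1/expans_f\}.$$

**Definition 1** ([2, 7]). *With $E$ the average over pairs of distinct points,*
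$$\ell_q\text{-}dist(f)=(E\,dist_f^q)^{1/q},\qquad REM_q(f)=(E(dist_f-1)^q)^{1/q},$$
$$Energy_q(f)=(E|expans_f-1|^q)^{1/q},\qquad Stress_q(f)=\left(\frac{E[d^q|expans_f-1|^q]}{E\,d^q}\right)^{1/q}.$$

The *average distortion* is $\ell_1\text{-}dist=1+REM_1$. In general $Energy_q\le REM_q$ and $\ell_q\text{-}dist\le1+REM_q$. No pair may be ignored: one collapsed pair makes the average distortion infinite.

**Problem 1 (Average case dimension reduction in $\ell_p$).** *What is the least $k=k_p(\epsilon)$ such that every finite subset of $L_p$ embeds into $\ell_p^k$ with average distortion $1+\epsilon$?*

It is known that $k_2(\epsilon)=\Theta(\epsilon^{-2})$ [7, 6]. We show that for every $1\le p<\infty$,
$$k_p(\epsilon)=\tilde\Theta\big(\epsilon^{-\max\{2,p\}}\big).$$
Thus the Euclidean rate persists throughout $1\le p\le2$, and deteriorates beyond $p=2$.

**Higher moments and other norms.** For every $q$, dimension $\epsilon^{-O_p(q)}$ suffices for $REM_q\le\epsilon$, and for $p=1$ the exponent must be linear in $q$. For $\ell_\infty$ and for the non-Euclidean Schatten classes, the analogue of $k_p(\epsilon)$ is infinite for small $\epsilon$.

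**Related work.** Every finite metric embeds in constant dimension with constant distortion on most pairs [1], and with constant average distortion [2, 7]. These constants do not tend to $1$ as the dimension grows.

For worst case distortion and $1<p<\infty$, a recent preprint obtains dimension $n^{o(1)}$ [13]. Dimension proportional to $\log n$ suffices if $p\le2$ and only a bounded range of distances is to be preserved [8]. It also suffices for additive error, provided that the points have a common envelope of bounded norm [11]. The latter result, due to Eskenazis, is the closest to ours in method, as it samples coordinates after a change of density. The exponent $\max\{2,p\}$ also governs the one-way communication complexity of the $\ell_p$ inner product [3].

Our proofs borrow several tools:

- change of density [15] and iterated halving [16], from the theory of subspaces of $L_p$;
- Rothvoss's Gaussian projection [14], which we use for a sampling lemma in the spirit of Bansal's rounding [5];
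- the distance oracles of Thorup and Zwick [17];
- random partitions in the style of [10].

The proofs appear in the appendices.

# 2 On the limitations of coordinate sampling

The natural approach is to keep $k$ random coordinates and rescale them. On the standard basis $e_1,\dots,e_n$ this sends all but $k$ points to the origin, whatever the sampling probabilities are.

In this example the error is easy to undo. Each point has lost mass that it shared with no other point, and placing that mass on a random new coordinate restores most distances. This suggests that, in general, the sampling error in $\|x-y\|_p^p$ should be a term depending on $x$, plus a term depending on $y$, plus a small remainder.

There are three obstacles to reaching the optimal dimension in this way.

1. A point may be oversampled, and then mass must be removed from it without harming its interaction with other points.
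2. The data may have clusters at many scales, which call for different corrections of the same point.
3. The corrections are discontinuous, so they may distort very close pairs without bound.

# 3 Dimension reduction in $\ell_p$: upper bounds

We state the bounds for any probability measure $\mu$ on the points, with the convention $dist_f(x,x)=1$. Taking $\mu$ uniform gives the measures of Definition 1, up to a factor $2$ in $\epsilon$.

**Theorem 1.** *Let $1\le p<\infty$ and $0<\epsilon\le1/8$. For every finite $X\subset L_p$ and every probability measure $\mu$ on $X$, there is an embedding $f:X\to\ell_p^k$ with*
$$E_{x,y\sim\mu}[dist_f(x,y)]\le1+\epsilon,\qquad k\le\epsilon^{-\max\{2,p\}}(\log(1/\epsilon))^{C_p}.$$

We sample coordinates so that $\tilde O(\epsilon^{-2})$ chosen sums are preserved exactly. This removes the errors common to large clusters. Each point is then corrected once, relative to a reference point chosen by a harmonic mean of its distances. The main estimate (Claim 12) shows that this single correction serves all scales together. Appendix B carries this out, and Appendix C treats the close pairs.

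**Higher moments and additive measures.** Smoothing the embedding of Theorem 1 gives the following (Appendix D).

**Theorem 2.** *In the setting of Theorem 1, for every $q\ge1$ there is an embedding $f:X\to\ell_p^k$ with $E_{x,y\sim\mu}[(dist_f-1)^q]\le\epsilon^q$ and $k\le C_{p,q}\,\epsilon^{-C_pq}$.*

**Corollary 1.** *Up to constant factors, the dimension of Theorem 1 suffices for $Stress_1\le\epsilon$, and that of Theorem 2 suffices for $Stress_q\le\epsilon$.*

# 4 Nearly tight lower bounds

The exponent in Theorem 1 cannot be improved by changing the target norm, or by passing to the additive measures.

**Theorem 3.** *For $1\le p<\infty$ and all small $\epsilon$, there is a finite $X\subset L_p$ such that any embedding of $X$ into a $k$-dimensional normed space with $REM_1$, $Energy_1$ or $Stress_1$ at most $\epsilon$ has*
$$k=\Omega_p\big(\epsilon^{-\max\{2,p\}}/\log(1/\epsilon)\big).$$

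The next theorem shows that uniform convexity of the norm is not enough for a bound independent of $n$.

**Theorem 4.** *Let $Z$ be $\ell_\infty$ or a Schatten class $S_p$ with $1\le p<\infty$, $p\ne2$. There is $\epsilon_0>0$ such that for every $k$, some finite subset of $Z$ has $Energy_1>\epsilon_0$ under every embedding into a $k$-dimensional normed space.*

Finally, the form of the bound in Theorem 2 is necessary for $p=1$.

**Claim 5.** *Embedding every finite subset of $\ell_1$ into $\ell_1^k$ with $REM_q\le\epsilon$ requires $k\ge\epsilon^{-\Omega(q)}$, for all small $\epsilon$.*

These statements are proved in Appendix E.

# 5 Discussion

For average distortion, the cost of dimension reduction in $\ell_p$ is governed by the exponent $\max\{2,p\}$. The worst case separation between $\ell_1$ and $\ell_2$ reappears as the moment $q$ grows.

Several questions remain. Our upper and lower bounds differ by a power of $\log(1/\epsilon)$. We do not know the exact exponent for $q>1$, including the stress at $q=2$. Our results also concern product distributions on pairs, whereas the Euclidean bounds of [7] allow arbitrary distributions.

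# References

[1] I. Abraham, Y. Bartal, T.-H. H. Chan, K. Dhamdhere, A. Gupta, J. Kleinberg, O. Neiman, A. Slivkins. Metric embeddings with relaxed guarantees. FOCS 2005.

[2] I. Abraham, Y. Bartal, O. Neiman. Advances in metric embedding theory. *Adv. Math.*, 2011.

[3] A. Andoni, J. Błasiok, A. Filtser. Communication complexity of inner product in symmetric normed spaces. ITCS 2023.

[4] K. Ball. Isometric embedding in $\ell_p$-spaces. *European J. Combin.*, 1990.

[5] N. Bansal. On a generalization of iterated and randomized rounding. STOC 2019.

[6] Y. Bartal, O. N. Fandina, K. G. Larsen. Optimality of the Johnson-Lindenstrauss dimensionality reduction for practical measures. SoCG 2022.

[7] Y. Bartal, N. Fandina, O. Neiman. Dimensionality reduction: theoretical perspective on practical measures. NeurIPS 2019.

[8] Y. Bartal, L.-A. Gottlieb. Dimension reduction techniques for $\ell_p$ ($1\le p\le2$), with applications. arXiv:1408.1789.

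[9] B. Brinkman, M. Charikar. On the impossibility of dimension reduction in $\ell_1$. *J. ACM*, 2005.

[10] G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. SODA 2001.

[11] A. Eskenazis. $\varepsilon$-isometric dimension reduction for incompressible subsets of $\ell_p$. SoCG 2022.

[12] A. Naor, K. Ren. A threshold phenomenon for embeddings of Euclidean snowflakes and impossibility of dimension reduction. arXiv:2609.01079.

[13] OpenAI. Subpolynomial dimension reduction in $L_p$. Preprint, 2026.

[14] T. Rothvoss. Constructive discrepancy minimization for convex sets. FOCS 2014.

[15] G. Schechtman. More on embedding subspaces of $L_p$ in $\ell_r^n$. *Compositio Math.*, 1987.

[16] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. AMS*, 1990.

[17] M. Thorup, U. Zwick. Approximate distance oracles. *J. ACM*, 2005.

# A Preliminaries and basic tools

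Throughout,
$$r=\max\{2,p\},\qquad r'=\frac r{r-1},\qquad\sigma=\frac pr=\min\{1,p/2\}.$$
Logarithms are in base $2$. We write $a\lesssim b$ for $a\le(\log(1/\epsilon))^{C_p}\,b$. The symbol $E_y$ denotes the average over $y\sim\mu$, and $\mathbb E$ denotes expectation over a random construction. Balls $B(x,R)$ are closed and taken inside $X$. Every finite subset of $L_p$ is isometric to a subset of some $\ell_p^m$ [4]. The operation $\oplus$ concatenates coordinates.

**Claim 6.** *It suffices to prove Theorems 1 and 2 for the uniform measure on sufficiently large sets.*

*Proof.* For large $M$, replace each $x$ by $\lceil M\mu(x)\rceil+1$ points very close to it. These form at least a $\mu(x)/2$ fraction of the new set. Embed the new set, and map each $x$ to the image of an independent random copy. As the copies approach the original points, the expected $q$-th moment of $dist_f-1$ is at most $4\epsilon^q+o(1)$. Now rescale $\epsilon$. $\square$

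*Proof of Corollary 1.* Let $o\in X$ minimize $\sum_xd(o,x)^q$. Let $\mu$ be the average of the uniform measure and the probability measure proportional to $d(o,x)^q$. The triangle inequality gives
$$\frac{d(x,y)^q}{\sum_{u,v}d(u,v)^q}\le2^{q+1}\mu(x)\mu(y).$$
Hence the embeddings given by the theorems for this $\mu$ have $Stress_q\le4\epsilon$. $\square$

**Fact 7** ([2]). *Every finite metric space has a non-contractive embedding into $\ell_2$ whose expansion $\Theta(x,y)$ satisfies $(E\,\Theta^q)^{1/q}=O(q)$ for all $q\ge1$ simultaneously.*

As in [7], we compose this embedding with a Gaussian matrix with $m$ rows. This gives a random map into $\ell_p^m$ whose expansion on $(x,y)$ is, up to factors depending on $m$, the number $\Theta(x,y)$ times a $\chi_m$ variable. Recall that $\mathbb E\chi_m^{a}<\infty$ for every $a>-m$.

**Fact 8** ([17]). *In a metric space with at most $N$ points, $N\ge2$, there are sets $\mathcal H(c)$ of size $O(\log^2N)$ such that any two points $c,c'$ have some $w\in\mathcal H(c)\cap\mathcal H(c')$ with $d(c,w)+d(w,c')\le O(\log N)\,d(c,c')$.*

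Let $\kappa(a,b)=|a-b|^p-|a|^p$ and $\varphi(s,A)=A(s+A)^{p-2}$.

**Lemma 9.** *The function $s^{1-p}\varphi(s,A)$ is nonincreasing in $s>0$. If $|b|\le A$, then $|\partial_a\kappa(a,b)|\le C_p\,\varphi(|a|,A)$ for almost every $a$. Moreover,*
$$\varphi(s,A)\le s^{\sigma-1}A^\sigma(M+A)^{p-2\sigma}\qquad(0<s\le M),\tag{1}$$
$$|\kappa(a,b)-\kappa(a',b)|\le C_p(|a-a'|A)^\sigma(M+A)^{p-2\sigma}\qquad(|a|,|a'|\le M,\ |b|\le A).\tag{2}$$

*Proof.* The function $u(1+u)^{p-2}$ is increasing. Taking $u=A/s$ gives the first assertion, and shows that $\varphi$ increases in $A$. If $|b|\le|a|/2$, the mean value theorem bounds $|\partial_a\kappa|$ by $C_p|b||a|^{p-2}$. Otherwise $|\partial_a\kappa|\le C_p|b|^{p-1}$. Both bounds are $O_p(\varphi(|a|,|b|))$.

Inequality (1) is immediate for $p\ge2$, and follows from $s+A\ge\sqrt{sA}$ for $p\le2$. Since $|s|^{\sigma-1}$ has integral $O(u^\sigma)$ over any interval of length $u$, (2) follows. $\square$

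We will combine (2) with Hölder's inequality in the form
$$\|P^\sigma Q^{p-2\sigma}\|_{r'}\le\|P\|_p^\sigma\,\|Q\|_p^{p-2\sigma}.\tag{3}$$

For a measure $\nu$ we write $\nu h=\int h\,d\nu$.

**Lemma 10 (Sampling with exact constraints).** *Let $\nu$ be a probability measure on a finite set $\Omega$. Let $V$ be a space of functions on $\Omega$ that contains the constants and has dimension at most $k$. There is a random measure $\hat\nu\ge0$ with $\mathbb E\hat\nu=\nu$ and $\mathbb E|\mathrm{supp}\,\hat\nu|\le7k$, such that $\Delta=\hat\nu-\nu$ vanishes on $V$ and, for every function $h$,*
$$\mathbb E|\Delta h|\le10\,k^{-1/r}\|h\|_{L_{r'}(\nu)}.$$

*Proof.* Let $\beta_j=(4/5)^j/k$. At stage $j$ we hold $n_j$ atoms $t_i\in\Omega$, with repetitions allowed, whose weights $w_i\le\beta_j$ sum to $1$. We start at a large $j$, where splitting the atoms of $\nu$ gives $n_j\le2/\beta_j$, and descend to $j=0$.

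For one step, let $n=n_j$ and let $\gamma$ be a standard Gaussian vector in $\mathbb R^n$. Let $z$ be the Euclidean projection of $4\gamma$ onto the polytope
$$\Big\{z\in[-1,1]^n:\ \sum_iw_iz_ih(t_i)=0\ \text{ for all }h\in V\Big\}.$$
Replace $w_i$ by $w_i(1+z_i)$ and delete the zero weights. Then split the atoms into pieces of weight at most $\beta_{j-1}$, which adds at most $1/\beta_{j-1}$ atoms. The step preserves the integrals of functions in $V$. It is a martingale step, because $z$ is an odd function of $\gamma$.

*Support.* Let $T$ count the coordinates with $|z_i|=1$. Almost everywhere, the derivative of the projection is the orthogonal projection onto the directions of the smallest face containing $z$. This face has dimension at least $n-k-T$. Gaussian integration by parts gives
$$n\ge\mathbb E\langle\gamma,z\rangle=\mathbb E\,\mathrm{div}_\gamma z\ge4(n-k-\mathbb ET).$$
By symmetry, the expected number of deleted atoms is at least $3n/8-k/2$. Hence
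$$\mathbb En_{j-1}\le\tfrac58\,\mathbb En_j+\tfrac3{2\beta_{j-1}},$$
and $\mathbb En_j\le7/\beta_j$ follows by induction.

*Error.* The map $\gamma\mapsto z$ is $4$-Lipschitz. By the Gaussian Poincaré inequality, the change in the integral of $h$ has conditional variance at most $16\beta_j\sum_iw_ih(t_i)^2$. Summing over the steps gives $\mathbb E(\Delta h)^2\le64\,\nu(h^2)/k$. Also $\mathbb E|\Delta h|\le2\nu|h|$. Apply the first bound to the part of $h$ where $|h|\le k^{1/r'}\|h\|_{r'}$, and the second bound to the rest. $\square$

# B Corrected sampling

Given a radius function $\rho:X\to(0,\infty)$, define
$$D_x(y)=\max\{d(x,y),\rho(x)\},\qquad\lambda_x=\big(E_yD_x(y)^{-p}\big)^{-1/p},\qquad\Lambda_x(y)=1+\Big(\frac{\lambda_x}{D_x(y)}\Big)^p.$$
Then $\lambda_x\ge\rho(x)$ and $E_y\Lambda_x=2$. We measure the errors seen from $x$ in the norm
$$\|F\|_x=\big(E_y\,\Lambda_x(y)^{1-r'}|F(y)|^{r'}\big)^{1/r'}.$$
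By Hölder's inequality,
$$E_y|F|\le2\|F\|_x,\qquad\|F\|_x\le(E_y|F|^r)^{1/r},\qquad\|\Lambda_x\|_x\le2.\tag{4}$$

**Lemma 11.** *Let $X\subset L_p$ be finite and let $\mu$ have full support. Suppose that $\rho$ is $2$-Lipschitz and that $\mu(B(x,\rho(x)))\ge\epsilon^2$ for all $x$. There are a random map $g:X\to\ell_p$ of expected dimension $\lesssim\epsilon^{-r}$, and functions $\eta_x\ge0$ with $\|\eta_x\|_x\lesssim\epsilon$, such that for all $x,y$:*

*(a)* $\ \mathbb E\big|\,\|g(x)-g(y)\|_p^p-d(x,y)^p\big|\le\eta_x(y)D_x(y)^p+\eta_y(x)D_y(x)^p$;

*(b)* $\ \mathbb E\|g(x)-g(y)\|_p^p\lesssim d(x,y)^p+\rho(x)\lambda_x^{p-1}+\rho(y)\lambda_y^{p-1}$.

The proof occupies the rest of this appendix. We regard points as functions on a finite set $\Omega$ of coordinates. Absolute values, products and powers are taken pointwise.

## B.1 Centers, references and the density

Scan the points in increasing order of $\rho$. Declare $c$ a *center* if $B(c,\rho(c))$ is disjoint from the balls of the earlier centers. There are at most $\epsilon^{-2}$ centers. Each $x$ has a center $c_x$ with $\rho(c_x)\le\rho(x)$ and $d(x,c_x)\le2\rho(x)$. Apply Fact 8 to the set of centers.

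Let $\rho_x$ be $\rho(x)$ rounded up to a power of $2$, and call $(c_x,\rho_x)$ the *type* of $x$. For this proof, redefine
$$D_x(y)=d(c_x,y)+\rho_x,$$
and redefine $\lambda_x$, $\Lambda_x$ and $\|\cdot\|_x$ accordingly. All of these change by constant factors only, and now depend only on the type.

For $0\le j\le J=\lceil2\log(1/\epsilon)\rceil$, let $R_{c,j}$ be the least radius with $\mu(B(c,R_{c,j}))\ge2^{-j}$. Let $z_{c,j}\in L_p$ be the $\mu$-mean of this ball. Splitting $X$ into annuli around $c=c_x$, and using $R_{c,J}\le\rho_x$, we get
$$\lambda_x^{-p}\le C_p\sum_{j=0}^J2^{-j}(R_{c,j}+\rho_x)^{-p}.$$
So for each type we can fix $j$ with
$$2^{j/p}(R_{c,j}+\rho_x)\lesssim\lambda_x.\tag{5}$$
Put $R_x=R_{c,j}$, and call $z_x=z_{c,j}$ the *reference* of $x$. Both $\|x-z_x\|_p$ and $\|c_x-z_x\|_p$ are $\lesssim\lambda_x$.

With the convention $0/0=0$, define
$$\Gamma_x=\Big(E_w\frac{|x-w|^p}{d(x,w)^p}\Big)^{1/p},\qquad G_x=\Gamma_x+\frac{|x-c_x|}{\rho_x}+\frac{|x-z_x|}{\lambda_x}+\sum_{w\in\mathcal H(c_x)}\frac{|c_x-w|}{d(c_x,w)}.$$
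Then $\|G_x\|_p\lesssim1$.

Let $\nu$ be the probability measure on $\Omega$ proportional to $E_xG_x(t)^p$. Coordinates with $\nu(t)=0$ are constant on $X$, and we discard them. Divide each remaining coordinate $t$ by $\nu(t)^{1/p}$. This is an isometry into $L_p(\nu)$ and commutes with all the definitions above. Afterwards,
$$E_yG_y(t)^p\lesssim1\qquad\text{for every }t.\tag{6}$$

## B.2 The main estimate

Define
$$A_{xy}=|y-z_x|+|y-c_y|+\lambda_xG_y,\qquad M_x=|x-z_x|+|c_x-z_x|.$$
The function $A_{xy}$ depends on $x$ only through its type.

**Claim 12.** *Fix $x$ and a function $U\ge0$ with $\|U\|_p\le3\rho_x$. Then*
$$Q(y)=D_x(y)^{-p}\,\big\|(UA_{xy})^\sigma(M_x+A_{xy})^{p-2\sigma}\big\|_{r'}$$
*satisfies $\|Q\|_x\lesssim1$.*

*Proof.* Write $D=D_x(y)$. By Jensen's inequality and (5), pointwise on $\Omega$,
$$|y-z_x|\le2^{j/p}\big(d(c_x,y)+R_x\big)\Gamma_y\le2^{j/p}(R_x+\rho_x)\frac D{\rho_x}\,\Gamma_y\lesssim\frac{\lambda_xD}{\rho_x}\,G_y.$$
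The other two terms of $A_{xy}$ obey the same bound, since $\rho_y=O(D)$ and $\rho_x\le\min\{D,\lambda_x\}$. We also have $\|M_x+A_{xy}\|_p\lesssim D+\lambda_x$.

Let $\xi(y)=\|UG_y\|_p^p/\rho_x^p$. By (6), $E_y\xi\lesssim1$. By (3),
$$Q(y)\lesssim\xi(y)^{1/r}\,(\lambda_x/D)^\sigma(1+\lambda_x/D)^{p-2\sigma}\lesssim\xi(y)^{1/r}\Lambda_x(y)^{1/r'}.$$
Since $1<r'\le2$, Hölder's inequality gives
$$\|Q\|_x^{r'}\lesssim E_y\big[\xi^{r'-1}\Lambda_x^{2-r'}\big]\le(E_y\xi)^{r'-1}(E_y\Lambda_x)^{2-r'}\lesssim1.\qquad\square$$

## B.3 Levels and the sample

We grade the mass of $|x-z_x|^p$ by the damage that its removal would cause. For each type let
$$\omega(t,s)=s^{1-p}\,\Big\|\,y\mapsto\frac{\varphi(s,A_{xy}(t))}{D_x(y)^p}\Big\|_x,\qquad\theta_i=2^{-i}\lambda_x^{-p},\qquad I=\lceil\log(1/\epsilon)\rceil.$$
The *level* of $(t,s)$ is the number of indices $i\in\{0,\dots,I\}$ with $\theta_i\ge\omega(t,s)$. By Lemma 9, the level is nondecreasing in $s$. On level $i\le I$ we have $\omega>\theta_i$, and on level $i\ge1$ we have $\omega\le2\theta_i$.

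For a function $u$ and $0\le i\le I+1$, let
$$F_i[u](t)=\int_0^{|u(t)|}\mathbf 1\{(t,s)\text{ has level }i\}\;ps^{p-1}\,ds,$$
so that $\sum_iF_i[u]=|u|^p$. Put $b_x=z_x$ if $R_x\le\rho_x$, and $b_x=c_x$ otherwise. In both cases $\|x-b_x\|_p\le3\rho_x$.

Let $V$ be spanned by the constants and the following functions:

- $|c-w|^p$, for every center $c$ and $w\in\mathcal H(c)$;
- $|c-z_{c,j}|^p$, for every center $c$ and $j\le J$;
- $F_i[b_x-z_x]$, for every type and every $i$.

A function of the last kind is zero unless $\rho_x<R_x$. On the other hand $R_x\lesssim\lambda_x\le2\epsilon^{-2/p}\rho_x$, because $\mu(B(c_x,\rho_x))\ge\epsilon^2$. So each pair $(c,j)$ accounts for $\lesssim1$ types with a nonzero function, and $\dim V\lesssim\epsilon^{-2}$.

Draw $\hat\nu$ from Lemma 10 with $k=\max\{\dim V,\lceil\epsilon^{-r}\rceil\}$. Then
$$\mathbb E|\Delta h|\le10\,\epsilon\,\|h\|_{r'}\qquad\text{for all }h.\tag{7}$$
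Let $e_{x,i}=\Delta F_i[x-z_x]$ be the sampling error on level $i$.

**Claim 13.** *We have $\sum_i\theta_i\,\mathbb E|e_{x,i}|\lesssim\epsilon$ and $\sum_i\mathbb E|e_{x,i}|\lesssim\rho_x\lambda_x^{p-1}$.*

*Proof.* By the choice of $V$, we have $e_{x,i}=\Delta h_i$ with $h_i=F_i[x-z_x]-F_i[b_x-z_x]$. Let $U=|x-b_x|$. Then
$$\sum_i|h_i|=\big||x-z_x|^p-|b_x-z_x|^p\big|\le pUM_x^{p-1}.$$
The second bound now follows from $\mathbb E|\Delta h|\le2\nu|h|$ and Hölder's inequality. It also covers the term $i=I+1$ of the first sum, as $\theta_{I+1}\le\epsilon\lambda_x^{-p}$.

For $i\le I$, the quantity $\theta_i|h_i(t)|$ is at most the integral of $\omega(t,s)\,ps^{p-1}$ over an interval of length at most $U(t)$ inside $[0,M_x(t)]$. By (1),
$$\theta_i|h_i(t)|\le C_p\,\Big\|\,y\mapsto\frac{(UA_{xy})^\sigma(M_x+A_{xy})^{p-2\sigma}(t)}{D_x(y)^p}\Big\|_x.$$
Take the $L_{r'}(\nu)$ norm in $t$. Both norms have exponent $r'$, so Fubini's theorem and Claim 12 give $\theta_i\|h_i\|_{r'}\lesssim1$. Now apply (7). $\square$

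## B.4 The correction

Let $e_x^*=\sum_{i\ge1}e_{x,i}$. We define a function $\tilde x$ and a number $a_x\ge0$.

If $e_x^*\le0$, set $\tilde x=x$ and $a_x=-e_x^*$.

If $e_x^*>0$, set $a_x=0$, and move the coordinates of $x$ towards those of $z_x$ until $\hat\nu|x-z_x|^p$ has dropped by $e_x^*$. Remove the mass of level $I+1$ first, then that of level $I$, and so on. This order is possible because the level is monotone in $s$. Level $0$ is never reached, because level $i$ holds mass $\hat\nu F_i[x-z_x]\ge\max\{e_{x,i},0\}$. Call the result $\tilde x$.

In both cases,
$$\hat\nu|\tilde x-z_x|^p+a_x=\hat\nu|x-z_x|^p-e_x^*,\qquad\hat\nu|x-\tilde x|^p+a_x\le|e_x^*|.\tag{8}$$
The effect of the removal on the pair $(x,y)$ will be controlled by
$$K_x(y)=D_x(y)^{-p}\;\hat\nu\Big[\int_{|\tilde x-z_x|}^{|x-z_x|}\varphi(s,A_{xy})\,ds\Big].$$
If mass $m_i$ was removed from level $i$, Minkowski's inequality gives $\|K_x\|_x\le2\sum_i\theta_im_i$. The cheapest levels were used first, so $\sum_i\theta_im_i\le\sum_i\theta_i|e_{x,i}|$. By Claim 13,
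$$\|\mathbb EK_x\|_x\lesssim\epsilon.\tag{9}$$

Independently for each $x$, choose a uniformly random standard basis vector $v_x$ of $\ell_p^{\lceil1/\epsilon\rceil}$. Define
$$g(x)=\tilde x\oplus a_x^{1/p}v_x\ \in\ L_p(\hat\nu)\oplus\ell_p^{\lceil1/\epsilon\rceil}.$$
The target is an $\ell_p$ space of expected dimension $\lesssim\epsilon^{-r}$. Part (b) of Lemma 11 follows from (8), Claim 13 and the triangle inequality.

## B.5 The error on a pair

It remains to prove (a) for $x\ne y$. Write $\mathcal E(u,v)=\Delta|u-v|^p$, and let
$$S_x(w)=\mathcal E(x,w)-\mathcal E(c_x,w)-\mathcal E(x,z_x).$$
Then
$$\mathcal E(x,y)=\mathcal E(x,z_x)+\mathcal E(y,z_y)+S_x(y)+S_y(c_x)+\mathcal E(c_x,c_y).\tag{10}$$

Assume by symmetry that $\lambda_x\le\lambda_y$. First move $x$ to $\tilde x$, keeping $y$ fixed. Since $|y-z_x|\le A_{xy}$, Lemma 9 gives
$$\hat\nu\big(|\tilde x-y|^p-|x-y|^p\big)=\hat\nu\big(|\tilde x-z_x|^p-|x-z_x|^p\big)+O_p\big(K_x(y)D_x(y)^p\big).$$
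Next move $y$ to $\tilde y$, keeping $\tilde x$ fixed. The analogous identity holds with error $O_p(K_y(x)D_y(x)^p)$, because
$$|\tilde x-z_y|\le|x-z_y|+|x-z_x|\le|x-z_y|+\lambda_xG_x\le A_{yx}.$$

Combine these two identities with (8), (10) and $\mathcal E(x,z_x)=e_{x,0}+e_x^*$. The terms $e_x^*$ and $e_y^*$ cancel. Thus $\big|\|g(x)-g(y)\|_p^p-d(x,y)^p\big|$ is at most a constant times
$$\begin{aligned}&K_x(y)D_x(y)^p+K_y(x)D_y(x)^p+|e_{x,0}|+|e_{y,0}|+(a_x+a_y)\mathbf 1\{v_x=v_y\}\\&\qquad+|S_x(y)|+|S_y(c_x)|+|\mathcal E(c_x,c_y)|.\end{aligned}$$
We show that the expectation of each term has the form required in (a).

- The terms containing $K$ are covered by (9).

- By Claim 13, both $\mathbb E|e_{x,0}|$ and $\mathbb E[a_x\mathbf 1\{v_x=v_y\}]$ are $\lesssim\epsilon\lambda_x^p\le\epsilon\Lambda_x(y)D_x(y)^p$. Now use (4). The same holds with $x$ and $y$ exchanged.

- Since $\mathcal E(c_x,z_x)=0$,
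$$S_x(w)=\Delta\big[\kappa(x-z_x,\,w-z_x)-\kappa(c_x-z_x,\,w-z_x)\big].$$
For $w\in\{y,c_y\}$ we have $|w-z_x|\le A_{xy}$. Hence (2) and (7) give $\mathbb E|S_x(w)|\lesssim\epsilon\,Q(y)D_x(y)^p$, where $Q$ is as in Claim 12 with $U=|x-c_x|$. Exchanging $x$ and $y$ covers $S_y(c_x)$.

- Let $w\in\mathcal H(c_x)\cap\mathcal H(c_y)$ be as in Fact 8. Since $\mathcal E(c_x,w)=\mathcal E(c_y,w)=0$,
$$\mathcal E(c_x,c_y)=\Delta\big[\kappa(c_x-w,\,c_y-w)-\kappa(0,\,c_y-w)\big].$$
Here $|c_x-w|\lesssim D_x(y)G_x$ and $|c_y-w|\lesssim D_x(y)G_y$, because $d(c_x,c_y)=O(D_x(y))$. By (2), (3) and (7),
$$\mathbb E|\mathcal E(c_x,c_y)|\lesssim\epsilon\,\|G_xG_y\|_p^\sigma\,D_x(y)^p.$$
Finally $E_y\|G_xG_y\|_p^{\sigma r}=E_y\|G_xG_y\|_p^p\lesssim1$ by (6), so (4) applies.

This completes the proof of Lemma 11. $\square$

# C Average distortion analysis

We prove Theorem 1. By Claim 6, assume that $\mu$ is uniform and $|X|>\epsilon^{-2}$.

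**The radii.** Let $R(x)>0$ be the least radius with $\mu(B(x,R(x)))\ge\epsilon^2$. Define $s(x)>0$ by
$$E_y\min\Big\{1,\frac{s(x)}{\max\{d(x,y),R(x)\}}\Big\}^p=\epsilon^p.$$
The function $R$ is $1$-Lipschitz. So is $s$, because
$$\min\Big\{1,\frac{s+u}{D+u}\Big\}\ge\min\Big\{1,\frac sD\Big\}\qquad(u\ge0).\tag{11}$$
Let $\rho=\max\{R,s\}$, and define $D_x,\lambda_x,\Lambda_x$ as at the start of Appendix B. Then $s(x)=\epsilon\lambda_x$.

The set $N_x=\{y:d(x,y)<\rho(x)\}$ satisfies
$$\mu(N_x)\le\epsilon^2\ \text{ if }\rho(x)=R(x),\qquad\mu(N_x)\le\epsilon^p\ \text{ if }\rho(x)=s(x).\tag{12}$$
Call a pair of distinct points *close* if $y\in N_x$ or $x\in N_y$, and *far* otherwise.

**Random rounding.** Choose $\alpha$ uniformly in $[1/4,1/2]$, and order $X$ at random. Let $x'$ be the first point of $B(x,\alpha s(x))$. Let $X'$ and $\mu'$ be the images of $X$ and $\mu$ under $x\mapsto x'$.

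Every $y\in B(x,R(x))$ has $d(x,y')\le2\rho(x)$. So Lemma 11 applies to $(X',\mu')$ with radius function $2\rho$, and gives a map $g$. Put $h(x)=g(x')$.

We have $|d(x',y')-d(x,y)|\le(s(x)+s(y))/2\le s(x)+d(x,y)/2$. Also $\rho(x)/2\le\rho(x')\le3\rho(x)/2$. Hence $\max\{d(x',y'),2\rho(x')\}$ is within a constant factor of $D_x(y)$. The quantities $\lambda$, $\Lambda$ and $\|\cdot\|$ of the rounded space are therefore comparable to the original ones.

On a far pair, rounding changes $d(x,y)^p$ by a relative amount
$$O_p\Big(\frac{s(x)+s(y)}{d(x,y)}\Big)\le O_p\big(\epsilon\Lambda_x(y)+\epsilon\Lambda_y(x)\big).$$
Averaging Lemma 11(a) over the rounding, and using (4), we obtain functions $\eta_x$ with
$$\mathbb E\,|expans_h(x,y)^p-1|\le\eta_x(y)+\eta_y(x)\ \text{ for far pairs},\qquad\|\eta_x\|_x\lesssim\epsilon.\tag{13}$$

**Expansion of close pairs.** Suppose first that $d(x,y)\le s(x)/4$. The two balls defining $x'$ and $y'$ then lie within distance $7s(x)/8$ of $x$, hence inside $N_x$. For a point $w$ in this range,
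$$\Big|\frac{d(x,w)}{s(x)}-\frac{d(y,w)}{s(y)}\Big|\le\frac{3d(x,y)}{s(x)}.$$
So $w$ lies in exactly one of the balls with probability at most $12d(x,y)/s(x)$. If $x'\ne y'$, then the first point of the union lies in exactly one of them. Therefore
$$\Pr[x'\ne y']\le\frac{12\,d(x,y)}{s(x)}\cdot\frac{\mu(N_x)}{\mu(B(x,s(x)/4))}.$$
Using the trivial bound for the other points of $N_x$, we get
$$E_y\Big[\frac{\Pr[x'\ne y']}{d(x,y)};\ y\in N_x\setminus\{x\}\Big]\le\frac{16\,\mu(N_x)}{s(x)}.$$

For $y\in N_x$ we have $\rho(y)\le2\rho(x)$ and $\lambda_y\le2\lambda_x$. Thus for every outcome of the rounding, Lemma 11(b) gives $\mathbb E\|g(x')-g(y')\|_p\lesssim(\rho(x)\lambda_x^{p-1})^{1/p}$. The difference is zero when $x'=y'$. Hence
$$E_y\big[\mathbb E\,expans_h(x,y);\ y\in N_x\setminus\{x\}\big]\lesssim\Big(\frac{\rho(x)}{\lambda_x}\Big)^{1/p}\frac{\mu(N_x)}\epsilon\le\epsilon.\tag{14}$$
The last step uses (12). In its second case the middle expression is at most $\epsilon^{p+1/p-1}$, and $p+1/p\ge2$.

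**Protection against contraction.** Define $t(x)$ by $E_y\min\{1,t(x)/d(x,y)\}^p=3\epsilon$, where the term $y=x$ counts as $1$. By (11), $t$ is $1$-Lipschitz. At the value $\epsilon^{1/p}\lambda_x$ the left side is at most $\mu(N_x)+\epsilon\le2\epsilon$. So $t(x)\ge\epsilon^{1/p}\lambda_x\ge s(x)$.

Since $t$ is positive and $1$-Lipschitz,
$$d^*(x,y)=\min\{d(x,y),\,t(x)+t(y)\}+\epsilon^{1/p}d(x,y)$$
is a metric. It satisfies $d^*\le2d$ and $E(d^*/d)^p=O_p(\epsilon)$.

Let $H:X\to\ell_p^2$ be the random map obtained from Fact 7 for $(X,d^*)$. Let $v$ be its expansion with respect to $d$. Hölder's inequality with exponent $\log(1/\epsilon)$ gives
$$E\,\mathbb E\,v^p\le C_p\,E\big[\Theta^p(d^*/d)^p\big]\lesssim\epsilon.\tag{15}$$
For each pair, $\mathbb E\,v^{-1}=O(d/d^*)$.

On $N_x$ we have $d/d^*\le1/\epsilon$ in the first case of (12), and $d/d^*\le1$ in the second. So the close pairs contribute $O(\epsilon)$ to the average of $\mathbb E\,v^{-1}$. For far pairs, the lower bound on $t(x)$ and the term $\epsilon^{1/p}d$ give
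$$d/d^*\le\max\{1,\,2/(\epsilon\Lambda_x(y))\}^{1/p}.\tag{16}$$

**The embedding.** Take two copies $h_1,h_2$ of $h$, independent of each other and of $H$, with expansions $u_1,u_2$. Let
$$f=2^{-1/p}h_1\oplus2^{-1/p}h_2\oplus H.$$
On a close pair, $dist_f-1\le u_1+u_2+v^p+v^{-1}$. By the bounds above, these pairs contribute $\lesssim\epsilon$ in expectation.

On a far pair,
$$dist_f-1\le2|u_1^p-1|+2|u_2^p-1|+v^p+v^{-1}\mathbf 1\{u_1^p<\tfrac12,\ u_2^p<\tfrac12\}.$$
The first three terms contribute $\lesssim\epsilon$, by (4), (13) and (15).

For the last term put $\bar\eta=\min\{\eta,1\}$. By (13), Markov's inequality and independence, the indicated event has probability at most $16\big(\bar\eta_x(y)^{r'}+\bar\eta_y(x)^{r'}\big)$. Since $1/p\le r'-1\le1$, inequality (16) gives
$$E_y\big[\bar\eta_x^{\,r'}\,d/d^*;\ \text{far}\big]\le E_y\eta_x+2E_y\big[\eta_x^{r'}(\epsilon\Lambda_x)^{1-r'}\big]\le2\|\eta_x\|_x+2\epsilon^{1-r'}\|\eta_x\|_x^{r'}\lesssim\epsilon.$$
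The term containing $\eta_y$ is symmetric.

Thus $\mathbb E\,E_{x,y}[dist_f-1]\lesssim\epsilon$, and the expected dimension of $f$ is $\lesssim\epsilon^{-r}$. By Markov's inequality, some outcome satisfies both bounds up to a factor $3$. Dividing $\epsilon$ by a power of $\log(1/\epsilon)$ proves Theorem 1. $\square$

# D Moment analysis for $q>1$

We prove Theorem 2. We may assume that $q\ge p$ is an integer and that $\epsilon$ is small. Constants in this appendix depend on $p$ and $q$. Let $\delta=\epsilon^{4q}$. By Claim 6, assume that $\mu$ is uniform and $|X|>1/\delta$.

Let $R(x)$ now be the least radius with $\mu(B(x,R(x)))\ge\delta$, and put
$$s(x)=\epsilon R(x),\qquad\tau_x(z)=\max\Big\{0,1-\frac{d(x,z)}{s(x)}\Big\},\qquad\pi_x=\frac{\tau_x^q}{\sum_z\tau_x(z)^q},\qquad\mu'=E_x\pi_x.$$

**A coarse embedding.** Apply Theorem 1 to $(\mu+\mu')/2$ with accuracy $\epsilon\delta^3$, and call the result $g$. Call a pair *distorted* if $dist_g>1+\epsilon$. Such pairs have measure at most $4\delta^3$ under each of $\mu\times\mu$, $\mu'\times\mu$ and $\mu'\times\mu'$.

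Call $z$ *bad* if its distorted partners have $\mu$-measure at least $\delta/2$, and *good* otherwise. The bad points have measure at most $8\delta^2$ under both $\mu$ and $\mu'$. At each bad $z$, redefine $g$ to be its value at a good point of $B(z,R(z))$. The distorted pairs still have $\mu'\times\mu'$-measure $O(\delta^2)$.

Any two good points $z,w$ have a common undistorted partner in $B(z,R(z))$ under the original map. Since $R$ is $1$-Lipschitz, it follows that for all $z,w$,
$$\|g(z)-g(w)\|_p=O(d(z,w)+R(z)).\tag{17}$$

**Smoothing.** Let $T_z$ be independent exponential variables of mean $1$, and let $K=1+1/\epsilon$. Let $w_x$ be the probability vector proportional to $(\tau_x(z)^q/T_z)^K$, and define
$$F(x)=\sum_zw_x(z)\,g(z).$$
By (17), we always have $\|F(x)-F(y)\|_p=O(d(x,y)+R(x))$.

Let $S=\min_zT_z/\pi_x(z)$, attained at $x'$. Then $x'$ has law $\pi_x$ and $\mathbb ES=1$. Given $S$ and $x'\ne z$, the variable $T_z/\pi_x(z)$ has density at most $\pi_x(z)$ on $[S,\infty)$. Moreover $w_x(z)\le(S\pi_x(z)/T_z)^K$. Integrating gives $\mathbb E[w_x(z);\,z\ne x']\le\epsilon\pi_x(z)$. Hence
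$$\mathbb E\,w_x(z)\le2\pi_x(z),\qquad\mathbb E[1-w_x(x')]\le\epsilon.\tag{18}$$

**Close pairs.** Suppose that $d(x,y)\le s(x)/4$. Then $|\tau_x-\tau_y|=O(d(x,y)/s(x))$. The normalizations of two nonnegative vectors $a,b$ are at $\ell_1$ distance at most $2\|a-b\|_1/\max\{\|a\|_1,\|b\|_1\}$. Together with $1-u^{qK}\le qK(1-u)$ and (17), this gives
$$expans_F(x,y)=O(\epsilon^{-2})\Big(\sum_z\frac{w_x(z)}{\tau_x(z)}+\sum_z\frac{w_y(z)}{\tau_y(z)}\Big),$$
where each sum runs over the support. By Jensen's inequality and (18), the $q$-th moment of the first sum is at most
$$2\sum_z\pi_x(z)\tau_x(z)^{-q}=O\big(\delta/\mu(B(x,s(x)/2))\big).$$
The same bound holds for $y$. We have $y\in B(x,s(x)/2)$ and $x\in B(y,s(y)/2)$, so these pairs contribute $O(\epsilon^{-2q}\delta)$ to the average of $\mathbb E\,expans_F^q$. Every other pair has expansion $O(1/\epsilon)$.

**Far pairs.** All but a $2\delta$ fraction of the pairs have $d(x,y)\ge\max\{R(x),R(y)\}$. For such a pair the supports of $\pi_x$ and $\pi_y$ are disjoint, so $(x',y')$ has law $\pi_x\times\pi_y$. By Markov's inequality, after discarding a further $O(\delta)$ fraction, the pair $(x',y')$ is distorted with probability at most $\delta$. On each remaining pair, (17) and (18) give $expans_F=O(1)$ and $\mathbb E|expans_F^p-1|=O(\epsilon)$.

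**The embedding.** Let $\bar F$ be the concatenation of $m=\lceil\epsilon^{-3}\rceil$ independent copies of $m^{-1/p}F$. By Hoeffding's inequality, $expans_{\bar F}=1\pm O(\epsilon)$ outside an event of probability $O(\delta)$, taken over the pair and the copies. Since $q\ge p$, convexity shows that the bounds on the $q$-th moment of the expansion also hold for $\bar F$.

Let $H:X\to\ell_p^{2q+1}$ be obtained from Fact 7, so that $dist_H$ has bounded $2q$-th moment. Set $f=\bar F\oplus\epsilon H$. Outside the exceptional event, $dist_f-1=O(\epsilon\,dist_H)$. On it, $dist_f\le expans_{\bar F}+dist_H/\epsilon$. By the Cauchy-Schwarz inequality,
$$\mathbb E\,E_{x,y}(dist_f-1)^q=O\big(\epsilon^q+\epsilon^{-2q}\delta+\epsilon^{-q}\sqrt\delta\,\big)=O(\epsilon^q).$$
The dimension is $\epsilon^{-O_p(q)}$. Rescaling $\epsilon$ proves Theorem 2. $\square$

# E Lower bounds

We use a packing version of the encoding arguments of [6] and [3].

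**Lemma 14.** *Let $u_1,\dots,u_m$ and $\{v_y:y\in\{0,1\}^m\}$ be distinct points in the unit ball of a normed space $Z$. Suppose that $\|u_i-v_y\|=\alpha_{y_i}$ for all $i,y$, and that $\gamma=|\alpha_0-\alpha_1|>0$. Then there is a finite $X\subset Z$ such that any embedding of $X$ into a $k$-dimensional normed space with $Energy_1$ or $Stress_1$ at most $\gamma/160$ satisfies*
$$(1+80/\gamma)^k\ge e^{m/8}/2.$$

*Proof.* Let $X$ consist of $2^m$ very close copies of each $u_i$ and $m$ very close copies of each $v_y$. At least half of the pairs join the two families, and all distances are at most $2+o(1)$. Choosing random representatives, we obtain a map $f$ with
$$E_{i,y}\big|\,\|f(u_i)-f(v_y)\|-\alpha_{y_i}\big|\le\gamma/32.$$
For at least half of the strings $y$, the average error over $i$ is at most $\gamma/16$.

A Hamming ball of radius $m/4$ has measure at most $e^{-m/8}$. So among these strings we can greedily choose at least $e^{m/8}/2$ that pairwise differ in at least $m/4$ places. For two of them, averaging the triangle inequality over $i$ gives
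$$\gamma/8\le\|f(v_y)-f(v_{y'})\|\le5.$$
The lemma follows by comparing volumes. $\square$

*Proof of Theorem 3.* The space $\ell_r^m$ embeds isometrically in $L_p$, since $r\in\{2,p\}$. Let $u_i=e_i$ and $v_y=m^{-1/r}((-1)^{y_1},\dots,(-1)^{y_m})$. Then
$$\|u_i-v_y\|_r^r=1-\frac1m+\big(1-(-1)^{y_i}m^{-1/r}\big)^r,$$
so $\gamma\ge2^{2-r}m^{-1/r}$. Choose $m=\Theta_p(\epsilon^{-r})$ so that $\gamma\ge160\epsilon$. Apply Lemma 14, recalling that $Energy_1\le REM_1$. $\square$

*Proof of Theorem 4.* By Lemma 14, it suffices to find configurations for all $m$ with $\gamma$ independent of $m$. In $\ell_\infty$, take $u_i=e_i$ and $v_y=\frac12((-1)^{y_1},\dots,(-1)^{y_m})$. This gives $\gamma=1$.

For $S_p$, work on $(\mathbb R^2)^{\otimes m}$, with the norm scaled so that the identity has norm $1$. Let $u_i$ act on the $i$-th factor by exchanging the two basis vectors, and let $v_y=\bigotimes_j\mathrm{diag}(1,(-1)^{y_j})$. These matrices are symmetric involutions.

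If $y_i=1$, they anticommute. Then $(u_i-v_y)^2=2\cdot\mathrm{Id}$, so $\alpha_1=\sqrt2$. If $y_i=0$, they commute, and $u_iv_y$ is a symmetric involution of trace zero. Then half of the singular values of $u_i-v_y$ equal $2$ and the others vanish, so $\alpha_0=2^{1-1/p}$. The two distances differ whenever $p\ne2$. $\square$

*Proof of Claim 5.* On $n\le\epsilon^{-q/2}$ points, $REM_q\le\epsilon$ forces $dist_f\le1+\epsilon n^{2/q}\le2$ on every pair. The worst case distortion is then at most $4$. By [9], some $n$-point subsets of $\ell_1$ require $n^{\Omega(1)}$ dimensions of $\ell_1$ for this distortion. $\square$
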